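# Accelerated Block-Coordinate Search for Polarized Community Discovery and Non-Concave Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A signed network records which actors cooperate and which are in conflict. Polarized community discovery (PCD) asks for $k$ mutually hostile groups in such a network, leaving the other vertices neutral. Aronsson and Chehreghani gave a quadratic objective for this task, and a local search whose Frank–Wolfe gap after $t$ iterations is of order $nh_0/t$, for $n$ vertices and total edge weight $h_0$. In this paper, we analyze a momentum method that updates $b$ blocks per iteration and applies to every quadratic objective on a product of compact convex sets. For PCD, $b=1$ recovers their rate. With $b=n$, a relative gap $\delta$ is reached in $O(\delta^{-3/2})$ iterations, against $O(n/\delta)$ for local search and $O(\delta^{-2})$ for Frank–Wolfe. A matching lower bound shows that, for general quadratic programs, our rate is optimal among span methods at every batch size. We also give a single-move local search whose rate depends on the maximum polarity of the network in place of $n$ and $h_0$.

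## 1 Introduction

In a signed network, an edge can express either agreement or hostility. Correlation clustering divides all vertices into groups that respect these signs as far as possible. *Polarized community discovery* (PCD) [2, 3] also lets vertices stay outside every group, which suits debates in which most users take no side.

Aronsson and Chehreghani [1] formulated PCD as a quadratic program with a penalty on squared cluster sizes. Building on [4], they identified single-vertex local search with block-coordinate Frank–Wolfe (FW) optimization [5] and stated the rate $nh_0/t$ for the FW gap. Their argument needs the objective to be linear in the variables being updated. It therefore handles one vertex at a time, which is the source of the factor $n$.

Without this linearity, the known rate for non-concave objectives is $O(1/\sqrt t)$, for FW [6], its block variants [7] and accelerated proximal methods [8]. Faster rates are known in other settings. A Lipschitz Hessian gives complexity $\tilde O(\varepsilon^{-7/4})$ without constraints [9, 10, 11], and under bound constraints for a scaled notion of stationarity [12]. Quadratics on a ball admit fast Krylov methods [13]. Ye's interior-point method [14] has accuracy dependence $\tilde O(1/\varepsilon)$, but it solves linear systems and its bound grows with the dimension. We know of no earlier first-order method with a dimension-free rate $O(t^{-2/3})$ for the FW gap of an indefinite quadratic program.

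We make four contributions.

(i) We extend the convergence theorem of [1] to every batch size and every quadratic objective. The curvature contributes a term of order $t^{-2/3}$ instead of $t^{-1/2}$ (Thm. 1).

(ii) For PCD, full batches replace the factor $n$ in the iteration count by $\delta^{-1/2}$, where $\delta$ is the relative accuracy (Corollary 1).

(iii) We prove that Thm. 1 is optimal among span methods, up to an absolute constant, in all of its parameters (Thm. 2).

(iv) In the model of [1], with hard clusterings and one move per iteration, we improve $nh_0/t$ to $O(\rho^3/t)$ for fixed $k$ and a fixed positive penalty (Thm. 3). Here $\rho$ is the maximum polarity, which is at most $\sqrt{h_0}$ for weights in $[-1,1]$.

Our update is the accelerated coordinate step of Fercoq and Richtárik [15], run on the Poisson clock of Even et al. [16]. Hermant et al. [11] combined that clock with exponential averaging for unconstrained non-convex problems. Certifying stationarity of an average through a regret inequality is the idea behind online-to-non-convex conversion [17]. The new step is a reflection argument that removes the averaging error caused by the constraints.

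## 2 Problem Formulation

We first recall the PCD objective and then place it in the class of problems that we analyze.

**Notation.** The network has $n\ge2$ objects and a real symmetric weight matrix $A$ with zero diagonal. Let $d_i=\sum_j|A_{ij}|$ and $h_0=\sum_i d_i$. The Euclidean norm is $|\cdot|$.

### 2.1 Polarized Community Discovery

Fix $k\ge2$, $\beta\ge0$ and $0\le\alpha\le1/(k-1)$. This range includes the default $\alpha=1/(k-1)$ of [1]. Object $i$ has a membership vector $x_i\in\mathbb R^k_{\ge0}$ with $\sum_m x_{im}\le1$. In a *hard* clustering, $x_i$ is the $m$-th basis vector if $i$ lies in cluster $S_m$, and $x_i=0$ if $i$ is neutral. With $P=(1+\alpha)I-\alpha\mathbf 1\mathbf 1^\top$, put
$$F(x)=\sum_{i\ne j}A_{ij}\,x_i^\top Px_j,\qquad R(x)=\sum_{i\ne j}x_i\cdot x_j,\qquad N(x)=\sum_{i,m}x_{im}.$$

**Problem 1 ($k$-PCD).** Maximize $f=F-\beta R-\beta N$.

On hard clusterings, $f=F-\beta\sum_m|S_m|^2$ is the objective of [1], and $\nabla f$ is the gradient used there. The ratio $F/N$ is the *polarity*. We write $\bar h=h_0+\beta n^2$, so that $|f|\le\bar h$, and we call a gap of $\delta\bar h$ a relative gap of $\delta$.

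### 2.2 Quadratic Programs on Product Domains

**Problem 2.** Maximize a quadratic $f$ with an arbitrary Hessian $H$ over a product $\mathcal D=\mathcal D^{(1)}\times\dots\times\mathcal D^{(n)}$ of $n\geq 1$ compact convex sets, starting from $x^{(0)}\in\mathcal D$.

**Definition 1 (FW gap).** Let $g(x)=\max_{u\in\mathcal D}\nabla f(x)\cdot(u-x)$. It is the sum of the block gaps $g_i(x)=\max_{u\in\mathcal D^{(i)}}\nabla_if(x)\cdot(u-x_i)$. The smallest gap among the first $t$ points recorded by a method is denoted $\tilde g_t$.

Let $\Delta=\max_{\mathcal D}f-f(x^{(0)})$. The proof of [1, Thm. 3] shows that local search for Problem 1 satisfies
$$\mathbb E\,\tilde g_t\le\frac{n\Delta}{t}\le\frac{nh}{t},\qquad h:=h_0+\max\{0,-f(x^{(0)})\}.\tag{1}$$
The statement in [1] has $h_0$ in place of $h$. The two agree when $f(x^{(0)})\ge0$, but some correction is needed in general: if $A=0$ and $\beta>0$, then $h_0=0$ while a random start has positive expected gap. We use (1) as the baseline.

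## 3 Algorithms

We describe the accelerated method, give its rate and show that this rate is optimal. We then return to single moves and discuss computational cost. The proofs are collected in Appendix A.

### 3.1 Block-Coordinate Optimization with Momentum

Let $B$ be a uniformly random set of $b$ blocks and let $p=b/n$. For a vector $e$, let $e_B$ agree with $e$ on $B$ and vanish elsewhere.

**Definition 2 (Class of an instance).** For $\Lambda>0$ and $C\ge0$, an instance has *class $(\Lambda,C)$* if
$$\Lambda\ge4\Delta+(f+g)(x^{(0)})-\min_{\mathcal D}(f+g),$$
and there are weights $v_i\ge0$ such that $C\ge\sum_iv_i\operatorname{diam}(\mathcal D^{(i)})^2$ and
$$\mathbb E_B\big[e_B^\top He_B\big]\ge-p\sum_iv_i|e_i|^2\quad\text{for all }e.\tag{2}$$

Condition (2) is the expected separable overapproximation used in [15]. If $H\succeq-LI$ with $L\ge0$, one may take $v_i=L$ and $C=L\operatorname{diam}(\mathcal D)^2$.

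Any positive $\Lambda\ge9(\max f-\min f)$ is valid, because $\nabla f(x)\cdot(u-x)=4f(\frac{x+u}2)-3f(x)-f(u)$. Evaluating $f+g$ at $x^{(0)}$ and at a maximizer of $f$ shows that $\Lambda\ge4\Delta$ and $\Lambda\ge g(x^{(0)})$.

**Algorithm 1 (Accelerated block search), with parameter $\sigma\in(0,\frac12]$.** Set $x=z=r=x^{(0)}$. For $l=1,\dots,t$:

1. Draw $\eta\sim\mathrm{Exp}(1)$ and put $q=\exp(-\sigma p\eta)$.
2. Set $x\leftarrow z+q(x-z)$ and $r\leftarrow z+q^2(r-z)$. Record $w^{(l)}=2x-r$.
3. Draw $B$. For all $i\in B$ in parallel, compute
$$\tilde z_i=\arg\max_{u\in\mathcal D^{(i)}}\big\{u\cdot\nabla_if(x)-\sigma v_i|u-z_i|^2\big\}.$$
4. For $i\in B$, add $\sigma(\tilde z_i-z_i)$ to $x_i$, add $2\sigma(\tilde z_i-z_i)$ to $r_i$, and set $z_i\leftarrow\tilde z_i$.

Return a uniformly random point $\hat w$ among $w^{(1)},\dots,w^{(t)}$.

Step 3 is a projection if $v_i>0$. If $v_i=0$, it is the linear maximization of block-coordinate FW, with ties broken by a fixed measurable rule.

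### 3.2 Convergence Analysis

Define
$$\varepsilon_t=\max\Big\{\frac{n\Lambda}{bt},\ \ C^{1/3}\Big(\frac{n\Lambda}{bt}\Big)^{2/3}\Big\}.\tag{3}$$
If $\varepsilon_t>\Lambda$, the starting point already has gap below $\varepsilon_t$. Our main result covers the remaining case.

**Theorem 1.** *Consider an instance of Problem 2 of class $(\Lambda,C)$, and suppose $\varepsilon_t\le\Lambda$. Algorithm 1 with $\sigma=n\Lambda/(2bt\varepsilon_t)$ records only feasible points, and*
$$\mathbb E\,\tilde g_t\le\mathbb E\,g(\hat w)\le4\varepsilon_t,\qquad \mathbb E f(\hat w)\ge f(x^{(0)})-\varepsilon_t.$$

The bound on $f(\hat w)$ matters for PCD, where the all-neutral clustering is always stationary. It shows that the value of a good starting point is retained.

The idea of the proof is as follows. The point $w$ is a moving average of $x$, so $\nabla f(w)$ is an average of past gradients. Under constraints, the gap at $w$ also involves the term $\nabla f(x)\cdot(x-w)$. Bounding this term by curvature would force a short averaging window. Our weights instead keep the mirror image $r=2x-w$ feasible. The term then equals $\nabla f(x)\cdot(r-x)$, a slope toward a feasible point, and can be charged to the increase of $f$.

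**Corollary 1.** *Problem 1 has class $\big(7h,\ 8\frac{b-1}{n-1}\bar h\big)$ whenever $h>0$, with $v_i=\frac{b-1}{n-1}(4d_i+2\beta n)$. For $0<\varepsilon\le h$, an expected gap of at most $\varepsilon$ is therefore reached in*
$$O\left(\frac nb\cdot\frac h\varepsilon\left(1+\sqrt{\frac{b-1}{n-1}\cdot\frac{\bar h}{\varepsilon}}\right)\right)\ \text{iterations.}$$

For $b=1$ this is (1), up to a constant. Since $h\le2\bar h$, the case $b=n$ compares with earlier iteration bounds as follows.

| Method | Gap $\varepsilon$ | Relative gap $\delta$ |
|---|---|---|
| Local search [1] | $O(nh/\varepsilon)$ | $O(n/\delta)$ |
| Frank–Wolfe [6] | $O(h\bar h/\varepsilon^2)$ | $O(\delta^{-2})$ |
| Algorithm 1, $b=n$ | $O(h\bar h^{1/2}/\varepsilon^{3/2})$ | $O(\delta^{-3/2})$ |

If $|A_{ij}|\le1$ and $\beta\le1$, then $\bar h\le2n^2$. The saving over (1) is then a factor $\Omega(\sqrt\varepsilon)$ on every network.

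The output $\hat w$ is a soft clustering, which can be rounded at a bounded cost.

**Proposition 1.** *Suppose $|A_{ij}|\le1$. Let $\hat x$ be the hard clustering obtained by labeling each object $i$ independently according to $w_i$. Then $\mathbb Ef(\hat x)=f(w)$ and*
$$\mathbb E g(\hat x)\le g(w)+4\sqrt{nh_0}+2\beta n^{3/2}.$$

For $\beta\le1$ and $12/\sqrt n\le\delta\le1$, we thus obtain a hard clustering with expected gap at most $\delta n^2$ in $O(\delta^{-3/2})$ iterations.

### 3.3 Optimality of the Rate

A *span method* keeps a list of vectors for each block $i$, initially containing only $x_i^{(0)}$. It may add the following at no cost:

- linear combinations of listed vectors;
- projections of listed vectors onto $\mathcal D^{(i)}$;
- a maximizer over $\mathcal D^{(i)}$ of the inner product with a listed vector, with ties broken by the oracle.

In one iteration, it chooses any $b$ blocks and adds their partial gradients at a point assembled from the lists. Its output is a feasible point assembled from the lists. All choices may be adaptive and random. This class contains FW, block-coordinate FW, projected gradient methods with momentum, and Algorithm 1.

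**Theorem 2.** *Let $1\le b\le n$, $t\ge1$, $\Lambda>0$ and $C\ge0$ satisfy $\varepsilon_t\le\Lambda$. There is an instance of Problem 2 of class $(\Lambda,C)$, on a product of polytopes, such that every output of every span method after $t$ iterations has gap at least $\varepsilon_t/896$.*

The construction alternates Nesterov's quadratic chains [18] with non-concave links, in the spirit of [19, 20]. Its new feature is a polytope in which all chains share one unit of mass, so that adding chains does not enlarge the diameter.

### 3.4 Improving the Local Search

Without a size penalty, no choice of the next object improves (1) in the worst case. Here a *move* assigns one object to its best label and strictly increases $f$. The recorded points are $x^{(0)},x^{(1)},\dots$, and they stay constant after termination.

**Proposition 2.** *Let $k=2$, $\alpha=1$ and $\beta=0$. For all integers $M\ge J\ge1$, there are a real-weighted network with $n=M+2J+2$ objects and a hard starting clustering such that every sequence of moves has $\tilde g_t=\Omega(nh_0/t)$ at $t=\lceil JM/3\rceil$.*

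A positive penalty limits the number of non-neutral objects, and the following rule exploits this.

**Algorithm 2 (Local search with priority for neutral objects).** Start from a hard clustering with $n_0$ non-neutral objects.

1. While making some object neutral strictly increases $f$, do so.
2. While $g>0$: if a neutral object has $g_i>0$, move it. Otherwise, move an object with the largest $g_i$.

Each reassignment counts as one iteration. Let $\rho\ge0$ be the largest polarity of a nonempty hard clustering. For $\beta>0$, put
$$\nu=\min\Big\{n,\ k\Big(\frac\rho\beta+\frac12\Big)\Big\},\qquad h_1=\min\Big\{2h_0,\ \frac{k(\rho+\beta)^2}{4\beta}\Big\}.$$

**Theorem 3.** *For $\beta>0$ and $t\ge2(n_0+\nu)$, Algorithm 2 deterministically satisfies*
$$\tilde g_t\le\frac{4\nu h_1}{t}\le\frac{k^2(\rho+\beta)^3}{\beta^2\,t}.$$

If $|A_{ij}|\le1$, then $F\le\min\{h_0,N^2\}$, so $\rho\le\sqrt{h_0}$. Moreover, $\rho$ is at most the largest average degree of a subgraph. For fixed $k$ and $\beta$, the numerator is therefore $O(1)$ on networks of bounded degeneracy, where $nh_0$ can be of order $n^2$.

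### 3.5 Computational Complexity

As in [15], step 2 of Algorithm 1 need not touch every block. We store $x-z$ and $r-z$ up to scalar factors, maintain the cluster totals, and draw the output index in advance. A PCD iteration then costs $O\big(k\sum_{i\in B}(\deg i+\log k)\big)$.

For $b\le1+(n-1)\varepsilon/\bar h$, the total number of block gradients is $O(nh/\varepsilon)$, as in [1], so the speed-up is linear in $b$. Larger batches save more iterations but use more block gradients in total. The gain in Corollary 1 is thus in sequential rounds, not in total arithmetic. For general quadratics, Thm. 1 also lowers the total gradient count, from order $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$, using projections.

An iteration of Algorithm 2 costs $O(nk)$ with the table of object-to-cluster similarities maintained in [1]. For fixed $k$, this matches the iteration cost given there.

## 4 Conclusion

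The convergence rate of local search for PCD is the zero-curvature case of the rate (3), which holds for all quadratic objectives and all batch sizes and is optimal for span methods. Two questions remain open. Our lower bound uses general polytopes, so PCD itself might admit an exponent better than $2/3$. We also do not know whether the accelerated rate holds for hard clusterings without the rounding term in Proposition 1.

## Appendix A: Proofs

### Proof of Theorem 1

Put $\tau=pt$, so that $\sigma=\Lambda/(2\tau\varepsilon_t)$. Definition (3) and $\varepsilon_t\le\Lambda$ give
$$\sigma\le\tfrac12,\qquad\sigma^2C\le\varepsilon_t/4,\qquad1/\tau\le2\sigma.\tag{4}$$
Write $\langle a,a'\rangle=\sum_iv_i\,a_i\cdot a'_i$, and let $\|\cdot\|$ be the associated seminorm. Any two feasible points are within $\sqrt C$ of each other in this seminorm.

**Step 1: continuous time.** Let $T_0=0$ and $T_l=T_{l-1}+p\eta_l$, where $\eta_l$ is the draw of iteration $l$. These are the points of a Poisson process of rate $1/p$. Between them, keep $z$ fixed and let
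$$\dot x=\sigma(z-x),\qquad\dot r=2\sigma(z-r).$$
At time $T_l$, perform steps 3 and 4 of the algorithm. This reproduces Algorithm 1 exactly. The process $w=2x-r$ has no jumps, satisfies $\dot w=2\sigma(x-w)$, and has $w(T_l)=w^{(l)}$.

At any time, let $G=\nabla f(x)$. Let $\tilde z$ be the result of applying the maximization in step 3 of the algorithm to all blocks, and put $e=\tilde z-z$. A jump adds $e_B$ to $z$.

For $a\ge0$, let $y_a$ start at $0$, obey $\dot y_a=-ay_a$ between jumps, and jump by $e_B$. Then $\bar z=z-y_a$ is continuous and solves $\dot{\bar z}=a(z-\bar z)$. It is a weighted average of $x^{(0)}$ and past values of $z$, so it is feasible. Comparing drifts and jumps gives
$$x^{(0)}=z-y_0,\qquad x=z-(1-\sigma)y_\sigma,\qquad r=z-(1-2\sigma)y_{2\sigma}.\tag{5}$$
Hence $x,r\in\mathcal D$ and $\|y_a\|\le\sqrt C$. Also $w\in\mathcal D$, since it is a weighted average of past values of $x$.

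Every scalar process $X$ to which we apply the next formulas is bounded and Lipschitz between jumps. Define
$$\mathcal LX=\dot X+p^{-1}\,\mathbb E_B[\text{change of }X\text{ if a jump with batch }B\text{ occurs now}].$$
Since $\mathbb ET_l=pl<\infty$, the compensation formula for Poisson processes yields
$$\mathbb E\int_0^{T_l}\mathcal LX\,ds=\mathbb EX(T_l)-X(0),\qquad\mathbb E\int_0^{T_t}X\,ds=p\sum_{l=1}^t\mathbb EX(T_l-).\tag{6}$$
From now on, all integrals are over $[0,T_t]$.

**Step 2: comparison with a feasible point.** Expanding the quadratic $f$ and using (2),
$$\mathcal Lf(x)\ge\sigma G\cdot(z-x)+\sigma G\cdot e-\tfrac{\sigma^2}2\|e\|^2=\sigma G\cdot(\tilde z-x)-\tfrac{\sigma^2}2\|e\|^2.$$
For every $u\in\mathcal D$, the optimality condition for $\tilde z$ gives
$$G\cdot(u-\tilde z)\le2\sigma\langle e,u-z\rangle-2\sigma\|e\|^2.$$
Together these imply
$$G\cdot(u-x)\le\sigma^{-1}\mathcal Lf(x)+2\sigma\langle e,u-z\rangle-\tfrac{3\sigma}2\|e\|^2.$$
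Next, $\mathcal L\|y_a\|^2=-2a\|y_a\|^2+2\langle e,y_a\rangle+\|e\|^2$, so
$$-2\langle e,y_a\rangle\le\|e\|^2-\mathcal L\|y_a\|^2.$$
For $c\in[0,1]$, put $\Phi_{a,c}=\sigma^{-1}f(x)-c\sigma\|y_a\|^2$. The last two inequalities give, simultaneously for all $u\in\mathcal D$,
$$G\cdot(u-x)-2\sigma\langle e,\,u-z+cy_a\rangle+\tfrac\sigma2\|e\|^2\le\mathcal L\Phi_{a,c}.\tag{7}$$
By (6), the feasibility of $x$, and $y_a(0)=0$,
$$\mathbb E\int\mathcal L\Phi_{a,c}\le\Delta/\sigma.\tag{8}$$

**Step 3: reflection.** Apply (7) with $(u,a,c)=(r,2\sigma,1-2\sigma)$. The term in angle brackets vanishes by (5), so
$$G\cdot(r-x)+\tfrac\sigma2\|e\|^2\le\mathcal L\Phi_{2\sigma,1-2\sigma}.\tag{9}$$
Add (7) with $(a,c)=(0,1)$, and use $(u-x)+(r-x)=u-w$. With $\Phi=\Phi_{0,1}+\Phi_{2\sigma,1-2\sigma}$, we obtain
$$G\cdot(u-w)-2\sigma\langle e,u-x^{(0)}\rangle+\sigma\|e\|^2\le\mathcal L\Phi\qquad\text{for all }u\in\mathcal D.\tag{10}$$

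**Step 4: a perturbed gap.** Let $\bar e$ be the continuous solution of $\dot{\bar e}=2\sigma(e-\bar e)$ with $\bar e(0)=0$. Define
$$\Gamma=\max_{u\in\mathcal D}\big\{\nabla f(w)\cdot(u-w)-2\sigma\langle\bar e,u-x^{(0)}\rangle\big\}.$$
This is a Lipschitz function of time. At almost every time, its derivative equals that of the expression in braces with a current maximizer $u$ held fixed, because the difference of the two has a minimum at that time.

Since $\nabla f$ is affine, $\frac d{ds}\nabla f(w)=2\sigma(G-\nabla f(w))$. For this maximizer $u$, it follows that
$$\Gamma+\frac1{2\sigma}\frac d{ds}\big(\Gamma+f(w)\big)=G\cdot(u-w)-2\sigma\langle e,u-x^{(0)}\rangle.\tag{11}$$

Put $\omega=y_{2\sigma}-\bar e/(2\sigma)$. It starts at $0$, has drift $-2\sigma\omega-e$, and jumps by $e_B$. The cross terms cancel, leaving
$$\mathcal L\|\omega\|^2=\|e\|^2-4\sigma\|\omega\|^2.\tag{12}$$
Let $\Psi=\Gamma+2\sigma^2\|\omega\|^2$. Since $\|\bar e\|\le2\sigma(\sqrt C+\|\omega\|)$,
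$$g(w)\le\Gamma+2\sigma\sqrt C\,\|\bar e\|\le\Gamma+4\sigma^2C+4\sigma^2\sqrt C\,\|\omega\|\le\Psi+6\sigma^2C.\tag{13}$$
Combining (10), (11) and (12) gives
$$\Psi+\frac1{2\sigma}\mathcal L\big(\Psi+f(w)\big)\le\mathcal L\Phi.$$
At time $0$, the quantity $\Psi+f(w)$ equals $(f+g)(x^{(0)})$. By (13), it is never below $\min(f+g)-6\sigma^2C$. Integrating, and using (6), (8) and Definition 2,
$$\mathbb E\int\Psi\le\frac{2\Delta}\sigma+\frac{\Lambda-4\Delta+6\sigma^2C}{2\sigma}=\frac\Lambda{2\sigma}+3\sigma C.$$
By (6), $\tau\,\mathbb Eg(\hat w)=\mathbb E\int g(w)$. Hence (13) and (4) give
$$\mathbb Eg(\hat w)\le\frac\Lambda{2\sigma\tau}+\frac{3\sigma C}\tau+6\sigma^2C\le\varepsilon_t+12\sigma^2C\le4\varepsilon_t.$$

**Step 5: the objective value.** Taking $(u,a,c)=(x,\sigma,1-\sigma)$ in (7) gives $\mathcal L\Phi_{\sigma,1-\sigma}\ge0$. Therefore $\mathbb Ef(x(T_l))\ge f(x^{(0)})$ for every $l$.

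Taking $(u,a,c)=(z-y_\sigma,\sigma,1)$ and using (8) gives $\mathbb E\int\sigma G\cdot y_\sigma\ge-\Delta/\sigma$. Between jumps, $\frac d{ds}f(x)=(1-\sigma)\sigma G\cdot y_\sigma$. Thus
$$\sum_{l=1}^t\mathbb E\big[f(x(T_l-))-f(x(T_{l-1}))\big]\ge-\Delta/\sigma,$$
and (6) yields $\mathbb E\int f(x)\ge\tau f(x^{(0)})-\Delta/\sigma$.

Because $f$ is quadratic,
$$f(x)-f(w)=\tfrac12\big(G+\nabla f(w)\big)\cdot(x-w)=\tfrac12G\cdot(r-x)+\tfrac1{4\sigma}\tfrac d{ds}f(w).$$
By (8) and (9), the expected integral of the right side is at most $\frac\Delta{2\sigma}+\frac\Delta{4\sigma}$. Since $\Delta\le\Lambda/4$, we conclude that
$$\mathbb Ef(\hat w)\ge f(x^{(0)})-\frac{7\Delta}{4\sigma\tau}\ge f(x^{(0)})-\varepsilon_t.\qquad\blacksquare$$

### Proof of Corollary 1

The eigenvalues of $P$ are $1+\alpha$ and $1-\alpha(k-1)$, both in $[0,2]$. The Hessian has zero diagonal blocks. Its off-diagonal blocks are $2W_{ij}$, where $W_{ij}=A_{ij}P-\beta I$ has operator norm at most $2|A_{ij}|+\beta$. Hence
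$$e^\top He\ge-\sum_i(4d_i+2\beta n)|e_i|^2.$$
Two distinct blocks both lie in $B$ with probability $p\frac{b-1}{n-1}$, so the stated weights satisfy (2). Each block has squared diameter at most $2$, which gives the value of $C$.

The entries of $P$ lie in $[-1,1]$. Consequently $|F|\le h_0$, $f\le h_0$, and $0\le\max_u\nabla f(x)\cdot u\le2h_0$. Moreover,
$$\nabla f(x)\cdot x=2F-2\beta R-\beta N=2f+\beta N.\tag{14}$$
Thus $f+g=\max_u\nabla f\cdot u-f-\beta N$. This is at most $2h_0-f$ and at least $-F+\beta R\ge-h_0$. The quantity that $\Lambda$ must bound is therefore at most $7h_0-5f(x^{(0)})\le7h$. Solving $4\varepsilon_t\le\varepsilon$ for $t$ gives the iteration count. $\blacksquare$

### Proof of Proposition 1

The function $f$ is affine in each block, and $\nabla_if$ does not depend on block $i$. Independence therefore gives $\mathbb Ef(\hat x)=f(w)$ and $\mathbb E[\nabla_if(\hat x)\cdot\hat x_i]=\nabla_if(w)\cdot w_i$. Feasible blocks have norm at most $1$, so
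$$\mathbb Eg_i(\hat x)-g_i(w)\le\mathbb E\Big|2\sum_{j\ne i}W_{ij}(\hat x_j-w_j)\Big|\le2\Big(\sum_{j\ne i}(2|A_{ij}|+\beta)^2\Big)^{1/2}\le4\sqrt{d_i}+2\beta\sqrt n.$$
The second inequality uses that the vectors $\hat x_j-w_j$ are independent and centered, with second moment at most $1$. Sum over $i$ and apply Cauchy–Schwarz. $\blacksquare$

### Proof of Theorem 2

Write $\tau=bt/n$ and $\varepsilon=\varepsilon_t$. We construct a quadratic $\phi$ on a polytope $\mathcal Z\subset\mathbb R^K_{\ge0}$, with $K\ge2\tau$, that has three properties.

- (a) The Hessian is tridiagonal, $\phi(0)=0$, and the linear part of $\phi$ is the first coordinate, which is at most $1$ on $\mathcal Z$.
- (b) Setting any final segment of the coordinates to zero preserves membership in $\mathcal Z$.
- (c) Every feasible point with last coordinate $0$ has gap at least $3/16$.

Given such a pair, let $f(x)=\frac{\varepsilon}{84n}\sum_i\phi(x_i)$ on $\mathcal Z^n$, with $x^{(0)}=0$.

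We claim that after $j$ gradient queries to a block, all vectors in its list vanish beyond coordinate $j$. By (a), a gradient extends the support by at most one coordinate. By (b), a projection does not extend it, and the linear oracle can return a truncated maximizer. This proves the claim.

At most $bt/K\le n/2$ blocks receive $K$ or more queries. By (c), every output has gap at least
$$\frac\varepsilon{84n}\cdot\frac n2\cdot\frac3{16}=\frac\varepsilon{896}.$$

To verify the class, note that both quantities bounded in Definition 2 add over the blocks and scale with $f$. For $\phi$, property (a) gives $g(0)\le1$ and $g(x)\ge-\nabla\phi(x)\cdot x\ge-2\phi(x)$. So $5\max\phi+1$ is a valid first parameter for $\phi$. It suffices to find $v\ge0$ with $\nabla^2\phi\succeq-vI$ and
$$5\max\phi+1\le84\Lambda/\varepsilon,\qquad v\operatorname{diam}(\mathcal Z)^2\le84C/\varepsilon.\tag{15}$$

**Case 1: $C<\Lambda/\tau$.** Here $\varepsilon=\Lambda/\tau$ and $\tau\ge1$. Take $K=\lceil2\tau\rceil$, $\mathcal Z=[0,1]^K$ and
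$$\phi(a)=\sum_{j=1}^K(a_j^2+a_{j-1}a_j),\qquad a_0:=1.$$
Properties (a) and (b) are clear. The function is convex, so we take $v=0$. Also $5\max\phi+1=10K+1\le31\tau$, which proves (15).

If $a_K=0$, let $j$ be the last index with $a_j>\frac12$. Then $\partial_{j+1}\phi\ge\frac12$ and $1-a_{j+1}\ge\frac12$. The gap is at least $\frac14$, which proves (c).

**Case 2: $C\ge\Lambda/\tau$.** Here $\varepsilon^{3/2}=\sqrt C\Lambda/\tau$ and $\varepsilon\le C$. Put
$$J=\lceil\Lambda/\varepsilon\rceil\le2\Lambda/\varepsilon,\qquad\ell=\lfloor2\sqrt{C/\varepsilon}\rfloor\ge2,\qquad K=J(\ell+1)\ge2\tau.$$
The variables, in order, are $y_0,a_1,y_1,a_2,\dots,y_{J-1},a_J$, with $y_j\in\mathbb R^\ell$ and $a_j\in\mathbb R$. Set $a_0=1$ and $\mu_j=a_j-a_{j+1}$. Define $\mathcal Z$ by
$$a_J\ge0,\qquad0\le y_{j,i}\le\mu_j\quad(0\le j<J,\ 1\le i\le\ell).$$
On $\mathcal Z$ we have $1=a_0\ge\dots\ge a_J\ge0$ and $\sum_j\mu_j\le1$. For $y\in\mathbb R^\ell$, let $Q(y)=y_1^2+\ell\sum_{i<\ell}(y_i-y_{i+1})^2$, and define
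$$\phi=6\sum_{j=1}^Ja_j^2+\sum_{j=0}^{J-1}\Big(a_jy_{j,1}+a_{j+1}y_{j,\ell}-\tfrac12Q(y_j)\Big).$$
As Euclidean coordinates we use $y_{j,i}$ and $a_j/\sqrt J$. This rescaling does not affect gaps. Property (a) is clear. Property (b) holds because zeroing $a_{j+1}$ only enlarges $\mu_j$, and all later variables become zero.

*The class.* In the Hessian quadratic form, bound each cross term by $2ay\ge-a^2-y^2$. The resulting squares of the $a$-variables are absorbed by $12\sum a_j^2$. Since $Q(y)\le(1+4\ell)|y|^2$, we may take $v=7\ell\ge4\ell+3$.

The $y$-part of a feasible point is nonnegative, with squared norm at most $\ell\sum\mu_j^2\le\ell$. Hence $\operatorname{diam}(\mathcal Z)^2\le1+2\ell\le3\ell$, and
$$v\operatorname{diam}(\mathcal Z)^2\le21\ell^2\le84C/\varepsilon.$$
Finally, $\max\phi\le6J+2$, so $5\max\phi+1\le41J\le82\Lambda/\varepsilon$. This proves (15).

*Property (c).* Suppose $a_J=0$, and let $j<J$ be the last index with $a_j>\frac12$. Put
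$$\theta=1-\mu_j=(1-a_j)+a_{j+1},\qquad\xi=y_{j,1},\qquad\zeta=y_{j,\ell}.$$
For every $i$,
$$\nabla_{y_i}\phi\cdot y_i=a_iy_{i,1}+a_{i+1}y_{i,\ell}-Q(y_i).$$
The terms with $i\ne j$ sum to at most $2\sum_{i\ne j}\mu_i\le2\theta$. The term with $i=j$ is at most $\xi+\theta-Q(y_j)$.

First, compare with the feasible point whose $a$-variables are all $1$ and whose $y$-variables are all $0$. We have $\partial_{a_i}\phi\ge12a_i+y_{i-1,\ell}\ge0$. Keeping only the indices $j$ and $j+1$, and using $a_j>\frac12\ge a_{j+1}$,
$$\sum_{i=1}^J(1-a_i)\,\partial_{a_i}\phi\ge6\theta+(1-a_{j+1})\zeta\ge5\theta+\zeta.$$
This also holds for $j=0$, since $1-a_0=0$. Therefore
$$g\ge Q(y_j)+\zeta-\xi+2\theta.\tag{16}$$

Second, compare with the feasible point obtained by replacing $y_j$ with $\mu_j\mathbf 1$. We have $\nabla_{y_j}\phi\cdot\mathbf 1=a_j+a_{j+1}-\xi$ and $\zeta\le\mu_j\le a_j\le1$. Hence
$$g\ge\mu_j(a_j+a_{j+1}-\xi)-a_j\xi-a_{j+1}\zeta+Q(y_j)\ge\mu_j^2-2\xi+Q(y_j).\tag{17}$$

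Now $\mu_j^2\ge1-2\theta$, and Cauchy–Schwarz gives $Q(y_j)\ge\xi^2+(\xi-\zeta)^2$. Adding (16) and (17),
$$2g\ge(1-2\xi+2\xi^2)+\big(2(\xi-\zeta)^2-(\xi-\zeta)\big)\ge\tfrac12-\tfrac18=\tfrac38.\qquad\blacksquare$$

### Proof of Proposition 2

Take binary variables $y_1,\dots,y_M$ and $a_1,\dots,a_{2J}$, all initially $0$. Set $a_0=1$, $a_{2J+1}=0$ and $Y=\frac1M\sum_iy_i$. For $j\equiv1,2,3,0\pmod4$, let $\theta_j(Y)$ be, respectively,
$$Y-\tfrac23,\qquad4-3Y,\qquad\tfrac13-Y,\qquad1+3Y.$$
Define
$$\psi=Y+\sum_{j=1}^{2J}a_j\big(\theta_j(Y)+5a_{j-1}-5\big).$$

We claim that along improving flips, the ones of $a$ form a prefix, of length $j$ say, and that $\theta_j(Y)>0$ if $j\ge1$. The derivative in $a_i$ is $\theta_i(Y)+5(a_{i-1}+a_{i+1}-1)$, and $|\theta_i|\le4$. So in such a state the only $a$-variable that can flip is $a_{j+1}$, with gain $\theta_{j+1}(Y)$. The coefficient of $Y$ is $2,-1,-2,1$ for $j\equiv1,2,3,0$. For odd $j$, improving flips of $y$ therefore increase $\theta_j(Y)$. For even $j\ge2$, we always have $\theta_j\ge1$. This proves the claim by induction.

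While $j<2J$, the available gains sum to at least $\frac13$:

- for odd $j$, flipping $a_{j+1}$ gains at least $1$;
- for $j\equiv0$, the sum is $1-Y+(Y-\frac23)^+$;
- for $j\equiv2$, the sum is $Y+(\frac13-Y)^+$.

To reach $j=2J$, the value $Y$ must alternately rise above $\frac23$ and fall below $\frac13$, a total of $J$ times. This takes more than $JM/3$ flips.

It remains to realize $\psi$ as a network. For $k=2$, $\alpha=1$ and $\beta=0$, we have $f=\sum_{i\ne j}A_{ij}s_is_j$, where $s_i\in\{1,-1,0\}$ encodes the label. A move never makes a non-neutral object neutral, because the opposite cluster gains twice as much.

Substitute $(1+s_i)/2$ for each binary variable in $\psi$, and turn the linear terms into edges to an extra object with label $1$. Join that object to a second one with label $1$, by a positive edge heavier than all other edges together, so that neither ever moves. Then $f$ equals $\psi$ up to a constant, and the weights can be chosen with $h_0=O(J)$. At $t=\lceil JM/3\rceil$ we have $\tilde g_t\ge\frac13$, while $nh_0/t=O(1)$. $\blacksquare$

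### Proof of Theorem 3

On hard clusterings, $N$ counts the non-neutral objects, and Cauchy–Schwarz gives $f\le\rho N-\beta N^2/k$. Two facts follow:
$$N>\nu\ \Longrightarrow\ f<-\beta N/2,\qquad\qquad f\le\min\{h_0,\ k\rho^2/(4\beta)\}.\tag{18}$$

Step 1 lasts at most $n_0$ iterations. When it ends, $\nabla_if\cdot x_i\ge0$ for every $i$. By (14), we then have $f\ge-\beta N/2$ and $\beta N\le2h_0$. By (18), $N\le\nu$, and so
$$f\ge-\min\{h_0,\ \beta\nu/2\}.$$
Since $f$ only increases, (18) shows that $N\le\nu$ throughout step 2. It also shows that the total gain in step 2 is at most
$$\min\Big\{2h_0,\ \frac{k\rho^2}{4\beta}+\frac{k\rho}2+\frac{k\beta}4\Big\}=h_1.$$

If the algorithm stops after fewer than $t$ iterations, then $\tilde g_t=0$. Otherwise, among the first $t$ iterations, let step 2 make $t_1$ moves of neutral objects and $t_2$ other moves. The former raise $N$ by one, and the latter lower it by at most one. Hence $t_1\le\nu+t_2$, so $t\le n_0+\nu+2t_2$. As $t\ge2(n_0+\nu)$, we get $t_2\ge t/4$.

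Before each of these $t_2$ moves, every neutral object has $g_i=0$. The gap is thus spread over at most $\nu$ objects. Since $f$ is affine in each block, the move gains $\max_ig_i\ge g/\nu\ge\tilde g_t/\nu$. Summing these gains gives $t\,\tilde g_t/(4\nu)\le h_1$, which is the first inequality of the theorem. The second follows from $\nu\le k(\rho+\beta)/\beta$. $\blacksquare$
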